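# Guaranteed Intervals for Two-Variable Outer Functions (and Their Optimal Order ε log(1/ε) for Fixed Inner Maps in Dimension n ≥ 3)

Claude

*Autonomous unpublished manuscript*

In Kolmogorov's superposition theorem, the inner functions are fixed and the outer functions are fitted to $f$. We ask how accurately the outer functions can be guaranteed when $f$ is known only to within $\varepsilon$.

We answer this question for continuous $f:[0,1]^n\to[-1,1]$, $n\ge3$, and continuous outer functions of two variables. With $n+1$ suitable fixed inner maps, one can choose an exact representation of every such $f$ so that changing $f$ by $\varepsilon$ changes each outer function by $O(n\varepsilon\log(1/\varepsilon))$. No modulus of continuity of $f$ is assumed.

This order in $\varepsilon$ is optimal. For any $m$ fixed continuous inner maps, and continuous outer functions of fewer than $n$ variables, the worst-case change is at least $\varepsilon\log_2(1/\varepsilon)/(288m^2)$ for small $\varepsilon$. The lower bound also covers outer functions of one variable; the upper bound does not.

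## 1 Some history, and the question it leads to

**1900: Hilbert's 13th problem.** Hilbert expected that some continuous functions of three variables are not superpositions of continuous functions of two variables.

**1956–1957: two theorems of Kolmogorov.** Both theorems represent every continuous function on $[0,1]^n$ as

$$f(x)=\sum_{q=1}^m\chi_q(\varphi_q(x)).\tag{1}$$

All functions here are continuous, and only the outer functions $\chi_q$ depend on $f$. In the first theorem [10], $m=n+1$ and each $\varphi_q$ takes values in a tree, which can be drawn in the plane. In the second [11], $m=2n+1$ and each $\varphi_q$ is a sum of real functions of one variable.

**1987–1993: networks and algorithms.** Hecht-Nielsen [8] read the second theorem as a neural network, with the $\chi_q$ as activation functions. Nakamura, Mines, and Kreinovich [13] proved that these functions can be computed from $f$ with guaranteed accuracy (see also [3]). Their aim was a single design, in which better accuracy requires only fine-tuning of the neurons already present.

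**What the algorithm needs to know.** The algorithm of [13] chooses its scales from a modulus of continuity of $f$, and it may request values of $f$ with any precision. When $f$ comes from measurements, we cannot choose the precision. We have a function $\tilde f$, and we know only that

$$f(x)\in[\tilde f(x)-\varepsilon,\ \tilde f(x)+\varepsilon]\quad\text{for all }x.$$

**The question.** Suppose that we build the network for $\tilde f$, and later learn $f$ exactly. Will fine-tuning be enough? The outer functions are not unique, so the answer depends on how we choose them. *If we choose them as well as possible, how narrow are the intervals that we can guarantee for $\chi_q$?*

**What general theory gives.** By the Bartle–Graves theorem [2], the $\chi_q$ can be made to depend continuously on $f$. This gives no bound in terms of $\varepsilon$ alone. Indeed, a surjective bounded linear operator need not have a uniformly continuous right inverse on the unit ball; see Kalton [9], and Suárez [16] for recent separable examples. The stability results of [5, 6] concern a different perturbation, that of the hidden layer. We know of no published rate for our question.

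**What we will prove.** For $n\ge3$ and outer functions of two variables, the best width has order $\varepsilon\log(1/\varepsilon)$. Allowing up to $n-1$ variables, or any larger fixed number of terms, does not improve this order.

**Where the ideas come from.** Our inner maps are a version of Kolmogorov's tree-valued maps [10] (see also Sternfeld [15]), and we claim no novelty for them. The two estimates are new. The upper estimate uses a tree of partitions of unity, as in Milutin's lemma [14], and a max–min formula in the spirit of Lindenstrauss's Lipschitz retractions [12]. The lower estimate accumulates errors on nested open sets, as Amir [1] and Ditor [4] did for linear projections, and averages derivatives, as in Godefroy and Kalton [7].

## 2 Definitions and the theorem

Let $X=[0,1]^n$, $n\ge2$. Norms are supremum norms, $B$ is the closed unit ball of $C(X)$, and logarithms are binary. Open subsets of $X$ are relatively open.

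**Definition 1.** A *design* with $m$ terms and $d$ variables is a family of continuous maps $\varphi_1,\dots,\varphi_m:X\to\mathbb R^d$. It is *isolating* if for every $x\in X$ there is a $q$ with $\varphi_q^{-1}(\varphi_q(x))=\{x\}$.

**Definition 2.** A *rule* assigns to each $f\in B$ continuous functions $\chi_q^f$ on $\varphi_q(X)$, $1\le q\le m$. It has *error at most $\delta$* if

$$\Big\|f-\sum_q\chi_q^f\circ\varphi_q\Big\|\le\delta\quad\text{for all }f.$$

It is *exact* if this holds with $\delta=0$. We do not require a rule to be continuous or computable.

**Definition 3.** The *width* of a rule is

$$\omega(\varepsilon)=\sup\big\{\|\chi_q^f-\chi_q^g\|:\ 1\le q\le m,\ \|f-g\|\le\varepsilon\big\},$$

where $f$ and $g$ range over the domain of the rule.

*Comment.* A measurement $\tilde f\in B$ with accuracy $\varepsilon$ guarantees that $\chi_q^f(y)$ lies within $\omega(\varepsilon)$ of $\chi_q^{\tilde f}(y)$. Conversely, if every such measurement yields guaranteed intervals of length at most $\eta$ for all values $\chi_q^f(y)$, then $\omega(\varepsilon)\le\eta$.

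**Theorem.**

**(a)** *There is an isolating design with $n+1$ terms and two variables.*

**(b)** *Every isolating design with $m$ terms has an exact rule such that $\|\chi_q^f\|\le2$ and*

$$\omega(\varepsilon)\le72\,m\,\varepsilon\log(1/\varepsilon)\quad\text{for all }0<\varepsilon\le1/2.$$

**(c)** *Take any design with $m$ terms and $d<n$ variables, and let $0<\varepsilon\le2^{-14}$. Every rule with error at most $\varepsilon$ satisfies*

$$\omega(\varepsilon)\ge\frac{\varepsilon\log(1/\varepsilon)}{288\,m^2}.$$

*This holds even for rules defined only on the $C^\infty$ functions in $B$.*

**Corollary.** *Fix $n\ge3$, $2\le d\le n-1$, and $m\ge n+1$. The infimum of $\omega(\varepsilon)$ over all designs and exact rules has order $\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. One design and one rule attain this order for all small $\varepsilon$.*

Indeed, the design in (a) remains isolating when we add constant coordinates and constant maps.

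*Comments.*

1. By [11], each of the $2n+2$ real inner functions in (a) is a fixed superposition of addition and functions of one variable. So the whole network uses only functions of at most two variables, as in Hilbert's problem.

2. By (c), no exact rule with $d<n$ is Lipschitz. In particular, no bounded linear operator produces the outer functions.

3. Part (b) does not apply to $d=1$. The cube stays connected when a point is removed, so a continuous real function on it has at most two one-point level sets.

4. The rule in (b) uses $f$ only through its ranges on a fixed family of boxes. We make no claims about running time, or about the best dependence on $m$.

## 3 Proof

Let $A_q=\{\chi\circ\varphi_q:\chi\in C(\varphi_q(X))\}$. Composition with $\varphi_q$ is an isometry, so $A_q$ is a closed subspace of $C(X)$. It is also closed under finite maxima. We will estimate $\chi_q^f\circ\varphi_q$ in place of $\chi_q^f$.

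### 3.1 A construction of the inner maps

**1. Towns.** Put $m=n+1$. For an integer $N\ge2$, consider the grids $G_q=(\mathbb Z+q/m)/N$, $1\le q\le m$. The hyperplanes $x_i\in G_q$ cut $\mathbb R^n$ into cubes of side $1/N$.

In each cube, let $Q$ be the set of points of $X$ whose coordinates are all at distance at least $1/(2mN)$ from $G_q$. If $Q$ is nonempty, we call it a *$q$-town*. Define $Q^+\supset Q$ in the same way, with distance greater than $1/(4mN)$. For fixed $q$, the sets $Q^+$ are open and disjoint.

A real number is at distance less than $1/(2mN)$ from at most one grid. A point has $n$ coordinates and there are $n+1$ grids. Hence every point of $X$ lies in a $q$-town for some $q$.

**2. One stage.** Suppose that $\varphi:X\to\mathbb R^2$ is continuous, with image in a finite union $\Gamma$ of segments. Fix $q$ and $\delta>0$. For every sufficiently large $N$, we will find a map $\varphi'$ of the same kind, within $\delta$ of $\varphi$, such that

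$$\varphi'(Q)\cap\varphi'(X\setminus Q^+)=\emptyset\quad\text{for every $q$-town }Q.\tag{2}$$

Define $r:\mathbb R\to[0,1]$ as follows. Send each component of $\{t:\operatorname{dist}(t,G_q)\ge1/(4mN)\}$ to its midpoint, interpolate linearly, and truncate to $[0,1]$. Then $|r(t)-t|\le1/N$ on $[0,1]$. Put $R(x)=(r(x_1),\dots,r(x_n))$. For large $N$, the map $\varphi\circ R$ is within $\delta/2$ of $\varphi$. On each $Q^+$ it has a constant value $y_Q\in\Gamma$.

Choose vectors $e_Q$ of norm less than $\delta/2$ so that each tip $y_Q+e_Q$ lies neither on $\Gamma$ nor on any other segment $y_{Q'}+[0,1]e_{Q'}$. We can do this one vector at a time. A finite union of segments has empty interior, and a short enough segment starting on $\Gamma$ misses all earlier tips.

Take continuous $\theta_Q:X\to[0,1]$, equal to $1$ on $Q$ and to $0$ outside $Q^+$. Set

$$\varphi'=\varphi\circ R+\sum_Q\theta_Qe_Q.$$

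This map sends $Q$ to its tip, and it sends $X\setminus Q^+$ into the union of $\Gamma$ and the other segments. This proves (2).

**3. The limit.** Start with $m$ constant maps. At stage $k$, apply step 2 to all of them, with a common $N>k$ and with $\delta=2^{-k}\gamma_k/3$. Here $\gamma_k$ is the minimum of $1$ and all distances between the disjoint compact sets in (2) at earlier stages.

The maps converge uniformly to continuous maps $\varphi_q$. By the choice of $\delta$, the limits satisfy (2) for the towns of every stage.

Given $x$, there is a $q$ such that $x$ lies in a $q$-town at infinitely many stages. By (2), the set $\varphi_q^{-1}(\varphi_q(x))$ lies in each corresponding $Q^+$. The diameters of these sets tend to zero, so it equals $\{x\}$. This proves (a).

### 3.2 A rule that produces χ from f

Fix any isolating design.

**1. Nonnegative functions.** We first show that every continuous $g\ge0$ is a sum $\sum_q g_q$ with $0\le g_q\in A_q$.

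Let $g\ne0$ and $x\in X$. Choose an open neighborhood $O$ of $x$ on which $g$ varies by at most $\|g\|/2$. Choose $q$ that isolates $x$. The compact set $\varphi_q(X\setminus O)$ does not contain $\varphi_q(x)$. So there is $\beta\in A_q$ with $0\le\beta\le1$, equal to $1$ near $x$ and to $0$ outside $O$. The function $(\inf_Og)\beta$ lies between $0$ and $g$, and is at least $g-\|g\|/2$ on a neighborhood of $x$.

Finitely many of these last neighborhoods cover $X$. Let $g'_q$ be $1/m$ times the maximum of the corresponding functions with index $q$, or zero if there are none. Then $0\le g'_q\in A_q$, and

$$0\le g-\sum_qg'_q\le g-\frac{g-\|g\|/2}{m}\le\Big(1-\frac1{2m}\Big)\|g\|.$$

Repeating this with the remainders and summing gives the claim.

**2. A colored tree.** We construct a tree that does not depend on $f$. Each node $v$ carries a closed box $K_v$ and a continuous function $\rho_v\ge0$ that vanishes outside $K_v$. The root carries $X$ and the function $1$.

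Cover each side of $K_v$ by its left two-thirds and its right two-thirds. This gives $2^n$ overlapping sub-boxes. A partition of unity splits $\rho_v$ into $2^n$ nonnegative functions, each vanishing outside one sub-box. By step 1, each of these splits into $m$ nonnegative functions, one from each $A_q$.

These functions, with their sub-boxes, are the children of $v$. A child obtained from $A_q$ gets *color* $q$. Thus $\rho_v$ is the sum of the functions of its children, and the functions of any one depth add up to $1$. Boxes of depth $k$ have side $(2/3)^k$.

**3. Sharing an amount among the colors.**

*Motivation.* We could follow each branch until $f$ is nearly constant on the box, and assign its value to the node reached. But a tiny change in $f$ may move the stopping point to a node of another color. Spreading the value over many nodes is not enough either, because their colors may alternate many times. We therefore let the colors take turns in a fixed order, governed by a clock.

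*Construction.* Write $\langle t\rangle=\min(1,\max(0,t))$. Given colors $c_1,\dots,c_k\in\{1,\dots,m\}$ and clock readings $0\le s_1\le\dots\le s_k=m$, put

$$b_i=\langle s_i-c_i+1\rangle,\qquad M_i=\max(0,b_1,\dots,b_i),\qquad P_q=\sum_{i:\,c_i=q}(M_i-M_{i-1}),$$

with $M_0=0$. Since $b_k=1$, the shares $P_q$ are nonnegative and add up to $1$. The increment $M_i-M_{i-1}$ depends only on the first $i$ colors and readings. It vanishes if $s_i=0$ or $s_{i-1}=m$.

**Lemma.** *If the colors are fixed and each reading changes by at most $\delta$, then each share changes by at most $4\delta$.*

*Proof.* The share $P_q$ is the length of the set $W$ of those $t\in[0,1)$ for which the first index $i$ with $b_i>t$ has color $q$. For each $i$ of color $q$, put

$$\alpha_i=\max\big(\{0\}\cup\{b_h:h<i,\ c_h\ne q\}\big),\qquad J_i=[\alpha_i,b_i).$$

(The interval is empty if $\alpha_i\ge b_i$.) Then $W=\bigcup_iJ_i$. We claim that at most two of these intervals already cover $W$.

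Let $i^*$ be the first index with $b_{i^*}=1$. If $c_{i^*}\ne q$, then all $J_i$ with $i>i^*$ are empty. If $c_{i^*}=q$, they are contained in $J_{i^*}$.

It remains to consider indices $i<i^*$ of color $q$ with $b_i>0$. They satisfy $q-1<s_i<q$. An index $h$ between two of them also satisfies $q-1<s_h<q$. It cannot have $c_h<q$, since then $b_h=1$. If $c_h>q$, then $b_h=0$. So $\alpha_i$ is the same for all the indices under consideration, while $b_i$ is nondecreasing. The last of their intervals contains the others. This proves the claim.

When the readings change, the endpoints of the two chosen intervals move by at most $\delta$, and the moved intervals lie in the new set $W$. So $P_q$ decreases by at most $4\delta$. Interchanging the old and new readings finishes the proof. ∎

**4. The amounts to be shared.** Let $f\in B$. Let $v$ be a node of depth $k\ge1$, and let $v_0,\dots,v_k=v$ be the path to it from the root. Denote the range of $f$ on $K_{v_i}$ by $[l_i,u_i]$. These intervals are nested. Put $z_0(v)=0$ and

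$$z_j(v)=\max_{1\le i\le k}\min(l_i+2^{-j},\,u_{i-1})\qquad(j\ge1).$$

We have

$$z_j(v)=z_j(v_i)\quad\text{whenever }i\ge1\text{ and }u_i-l_i\le2^{-j}.\tag{3}$$

Indeed, every later term of the maximum is at most $u_i$, and the $i$-th term is at least $u_i$.

Call a depth $k\ge1$ *$j$-sufficient* if $f$ varies by at most $2^{-j-1}$ on every box of that depth. All large depths are $j$-sufficient. For a node $v$ of such a depth and $j\ge1$,

$$f(x)\le z_j(v)\le f(x)+2^{-j}\qquad(x\in K_v).\tag{4}$$

The left inequality comes from the term $i=k$, and the right one from $l_i\le f(x)$. Since also $z_1(v)\le u_0\le1$, the amounts $w_j(v)=z_j(v)-z_{j-1}(v)$ satisfy

$$|w_j(v)|\le2^{1-j}\qquad(j\ge1).\tag{5}$$

**5. The rule.** Fix $j\ge1$ and a $j$-sufficient depth $k$. For each node $v$ of that depth, apply step 3 to the colors of $v_1,\dots,v_k$ and the readings

$$s_i=m\,\big\langle2-2^{j+1}(u_i-l_i)\big\rangle.$$

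These readings are nondecreasing, and $s_k=m$. Denote the shares by $P_q^j(v)$, and put

$$h_q^j=\sum_{v\text{ of depth }k}w_j(v)P_q^j(v)\rho_v.\tag{6}$$

Passing from $v$ to its children changes neither $w_j$ nor $P_q^j$. So (6) is the same for every $j$-sufficient depth.

We check that $h_q^j\in A_q$. Expand $P_q^j(v)$ as a sum of increments $M_i-M_{i-1}$. Each increment depends only on an ancestor $v_i$ of color $q$. If it is nonzero, then $s_i>0$, so $u_i-l_i<2^{-j}$. By (3), $w_j(v)=w_j(v_i)$. Summing over the descendants $v$ of $v_i$ therefore gives a multiple of $\rho_{v_i}$, which belongs to $A_q$.

By (5), $\|h_q^j\|\le2^{1-j}$. So we can define $\chi_q^f$ by

$$\chi_q^f\circ\varphi_q=\sum_{j\ge1}h_q^j,$$

and $\|\chi_q^f\|\le2$. At a $J$-sufficient depth,

$$\sum_{j\le J}\sum_qh_q^j=\sum_vz_J(v)\rho_v.$$

By (4), this sum is within $2^{-J}$ of $f$. Hence the rule is exact.

**6. The width.** Let $f,g\in B$ and $\|f-g\|\le\varepsilon\le1/2$. In (6), use a depth that is $j$-sufficient for both functions.

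When we replace $f$ by $g$, each $l_i$, $u_i$, and $z_j$ changes by at most $\varepsilon$. So $w_j$ changes by at most $2\varepsilon$, and each reading by at most $m2^{j+2}\varepsilon$. By the Lemma and (5), each coefficient in (6) changes by at most

$$2\varepsilon+2^{1-j}\cdot4m2^{j+2}\varepsilon=(32m+2)\varepsilon.$$

The $\rho_v$ form a partition of unity, so the same bound holds for $h_q^j$. Use it for $j\le J=\lceil\log(1/\varepsilon)\rceil$, and use the bound $2^{2-j}$ for $j>J$. We get

$$\omega(\varepsilon)\le(32m+2)J\varepsilon+4\varepsilon\le72\,m\,\varepsilon\log(1/\varepsilon).$$

This proves (b).

### 3.3 Why the logarithm is necessary

Fix a design and a rule as in (c). Put $\eta=\omega(\varepsilon)$; we may assume that $\eta<\infty$. Write $S_qf=\chi_q^f\circ\varphi_q$.

Since $d<n$, every nonempty open subset of $X$ contains, for each $q$, two distinct points with the same image under $\varphi_q$. This follows from the Borsuk–Ulam theorem on a small sphere. Every function $S_qf$ takes equal values at two such points.

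*Motivation.* We will find about $\log(1/\varepsilon)$ perturbations, no two of which are nonzero at the same place, but all of which affect the outer terms at one point. Their sizes then combine by a maximum, while their effects add. A nonlinear rule might use a later perturbation to cancel earlier effects. To prevent this, we always choose a perturbation with nearly the strongest possible effect.

**1. Scales.** Let $L$ be the largest integer with $64^L\varepsilon\le1/2$. Since $\varepsilon\le2^{-14}$,

$$L\ge\frac{\log(1/\varepsilon)-7}{6}\ge\frac{\log(1/\varepsilon)}{12}.\tag{7}$$

For $1\le j\le L$, put $N_j=64^{L+1-j}$ and $a_j=\varepsilon N_j$. Then $\sum_ja_j<1$ and $a_j\ge64\varepsilon$.

Let $k_j\in\{0,\dots,N_j\}$ be independent random integers. Give each interior value probability $1/(2N_j)$, and divide the rest equally between $0$ and $N_j$. Thus every value has probability at least $1/(2N_j)$, and each end value has probability at least $1/4$. All expectations below are finite sums.

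For a quantity $Z$ that depends on these integers, let $\Delta_iZ$ be its value at $k_i=N_i$ minus its value at $k_i=0$.

**2. What we will construct.** We will choose nonempty open sets $X=U_0\supset U_1\supset\dots\supset U_L$. Let $\mathcal P_j$ be the convex set of $C^\infty$ functions that have norm at most $a_j$ and vanish outside $U_{j-1}$. We will also choose indices $q_j$ and functions $p_j,g_j$ such that

$$p_j,\ g_j,\ p_j+g_j\in\mathcal P_j,\qquad g_j=0\text{ on }U_j.$$

None of these choices is random. Put

$$F_j=\sum_{i\le j}\Big(p_i+\frac{k_i}{N_i}g_i\Big),\qquad\Phi_j(x)=\sum_{i\le j}\frac1{a_i}\,\mathbb E\big|\Delta_i(S_{q_i}F_j)(x)\big|.$$

All values of the random function $F_j$ are smooth and lie in $B$. We will ensure that

$$\Phi_j(x)\ge\frac j{8m}\qquad(x\in U_j).\tag{8}$$

For $j=0$, both sums are empty. Suppose that stage $j-1$ is complete, and write $F=F_{j-1}$.

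**3. The strongest effect.** Let

$$D=\sup\frac1{a_j}\,\mathbb E\big|S_q(F+p)(x)-S_qF(x)\big|,\tag{9}$$

where the supremum is over all $q$, $p\in\mathcal P_j$, and $x\in U_{j-1}$. Moving from $F$ to $F+p$ in $N_j$ equal steps shows that $D\le\eta/\varepsilon<\infty$.

Choose $x\in U_{j-1}$ and $p\in\mathcal P_j$ with $p(x)=a_j$. The rule has error at most $\varepsilon$, so the $m$ differences in (9) add up to at least $a_j-2\varepsilon\ge31a_j/32$. Hence

$$D\ge\frac{31}{32m}.$$

**4. An effect where the perturbation vanishes.** By continuity, there are $q$, $p\in\mathcal P_j$, and a nonempty open set $V\subset U_{j-1}$ on which the expression in (9) exceeds $D/2$. Put $q_j=q$.

Take distinct $x',x''\in V$ with $\varphi_q(x')=\varphi_q(x'')$. Take a smooth $h:X\to[0,1]$ equal to $0$ near $x'$ and to $1$ near $x''$. By the triangle inequality, one of the functions

$$\mathbb E|S_q(F+hp)-S_qF|,\qquad\mathbb E|S_q(F+p)-S_q(F+hp)|$$

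exceeds $Da_j/4$ at $x'$. It has the same value at $x''$.

- If it is the first function, put $p_j=0$ and $g_j=hp$. Then $g_j$ vanishes near $x'$.
- Otherwise, put $p_j=hp$ and $g_j=(1-h)p$. Then $g_j$ vanishes near $x''$.

Let $U_j\subset V$ be an open neighborhood of the indicated point on which $g_j=0$ and the strict inequality still holds. On $U_j$, the term $i=j$ of $\Phi_j$ exceeds $D/4$.

**5. The earlier effects survive.** Let $i<j$ and $x\in U_j$, and put

$$Z=S_{q_i}F_j(x)-S_{q_i}F_{j-1}(x).$$

For each fixed $k_j$, the function $F_j-F_{j-1}$ is a fixed member of $\mathcal P_j$. So (9) gives $\mathbb E|Z|\le Da_j$. Both end values of $k_i$ have probability at least $1/4$, so

$$\mathbb E|\Delta_iZ|\le4\,\mathbb E|Z|\le4Da_j.$$

Thus, in passing from $\Phi_{j-1}$ to $\Phi_j$, the $i$-th term decreases by at most $4Da_j/a_i$. Since $\sum_{i<j}a_j/a_i\le1/63$,

$$\Phi_j(x)\ge\Phi_{j-1}(x)+\frac D4-\frac{4D}{63}\ge\Phi_{j-1}(x)+\frac D6\ge\Phi_{j-1}(x)+\frac1{8m}.$$

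This proves (8) and completes the construction.

**6. The width bounds the total effect.** Fix $x\in U_L$ and an index $q$. Regard $H(k)=S_qF_L(x)$ as a function on the integer grid $\prod_j\{0,\dots,N_j\}$.

Each $g_j$ vanishes outside $U_{j-1}\setminus U_j$, and these sets are disjoint. So changing all coordinates of $k$ by at most $1$ changes $F_L$ by at most $\max_ja_j/N_j=\varepsilon$. Therefore,

$$|H(k)-H(k')|\le\eta\,\|k-k'\|_\infty.$$

Extend $H$ to $\mathbb R^L$ by the formula $H(y)=\min_k(H(k)+\eta\|y-k\|_\infty)$, which preserves this Lipschitz bound. By Rademacher's theorem, $\sum_j|\partial_jH|\le\eta$ almost everywhere. Hence the numbers

$$T_j(k)=\int_{k+[0,1]^L}|\partial_jH|$$

satisfy $\sum_jT_j(k)\le\eta$ for every $k$.

The value $H(k)$ differs by at most $\eta$ from the average of $H$ over $k+[0,1]^L$. Replace the two values in $\Delta_jH$ by such averages, and integrate along the $j$-th coordinate. With the other coordinates of $k$ fixed, this gives

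$$|\Delta_jH|\le2\eta+\sum_{k_j=0}^{N_j}T_j(k).$$

Every value of $k_j$ has probability at least $1/(2N_j)$, so

$$\mathbb E|\Delta_jH|\le2\eta+2N_j\,\mathbb E\,T_j.$$

Dividing by $a_j=\varepsilon N_j$ and summing over $j$, we get

$$\sum_j\frac1{a_j}\,\mathbb E|\Delta_jH|\le\frac1\varepsilon\Big(\frac{2\eta}{63}+2\eta\Big)\le\frac{3\eta}\varepsilon.$$

**7. Conclusion.** Adding the last inequality over all $q$ gives $\Phi_L(x)\le3m\eta/\varepsilon$. Together with (8) and (7), this yields

$$\eta\ge\frac{\varepsilon L}{24m^2}\ge\frac{\varepsilon\log(1/\varepsilon)}{288\,m^2}.$$

This proves (c). Q.E.D.
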